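# How much can V-fold cross-validation gain over leave-p-out in density estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For projection density estimators, the leave-$p$-out (Lpo) criterion has a closed form, and the $V$-fold criterion is an Lpo criterion plus centered noise. This suggests that $V$-fold cross-validation (V-FCV) can be discarded. We determine how far this holds for model selection with quadratic loss and fixed $V$.

First, for a finite collection of models with bounded bases, all containing the constants, no selection rule dominates another over the positive densities. Second, we construct polynomial collections on which the expected excess loss of V-FCV over the oracle is smaller than that of every Lpo procedure by a factor of order $\log n$. This order is the largest possible, up to a polynomially small remainder, for bounded densities and regular polynomial collections with dimensions at most $n^{1-\gamma}$ and oracle risk at least $n^{\gamma-1}$. When the sum of the squared basis functions is the same in all models, the exact order is $\log n/\log\log n$. Finally, no such gain exists in identification: the error probability of V-FCV is at least a constant times that of Lpo with $p=n/V$.

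**AMS 2000 subject classifications:** Primary 62G09; secondary 62G07, 62C15.

**Keywords and phrases:** Cross-validation, leave-$p$-out, density estimation, model selection, regret, admissibility.

## 1. Introduction

### 1.1. Model selection

Given estimators $(\hat s_m)_{m\in\mathcal M_n}$ of a density $s$, a selection rule $\hat m$ can be judged by its *regret*
$$\operatorname{Reg}(\hat m)=\mathbb E\Big[\|s-\hat s_{\hat m}\|^2-\min_{m\in\mathcal M_n}\|s-\hat s_m\|^2\Big].$$
Oracle inequalities bound this quantity from above. Two upper bounds cannot tell which of two rules is better. For that purpose one needs lower bounds, or an inequality between the two regrets on the same problem.

### 1.2. Cross-validation

Celisse (2012) computes the Lpo criterion of projection estimators in closed form and proves an oracle inequality for it. Celisse and Robin (2008) quantify the additional variance of V-FCV. On these grounds, Celisse (2012) concludes that V-FCV is of no use for such estimators. For risk estimation, Jensen's inequality justifies this conclusion. For model selection it does not.

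Arlot and Lerasle (2016) compute the variances of the increments of $V$-fold criteria and argue heuristically that a smaller variance gives better selection. Maillard (2021) approximates hold-out and incomplete $V$-fold criteria locally, for trigonometric estimators. In regression, Arlot (2008) proves that a fixed $V$ can be suboptimal because it overpenalizes, while Breiman and Spector (1992) find in simulations that V-FCV can beat leave-one-out. Overpenalization cannot separate V-FCV from the whole Lpo family, since $p=n/V$ reproduces it exactly. In classification, the preprint arXiv:2612.47677 gives examples in which the splitting schedule of least variance does not have the least risk.

We know of no earlier example in this framework where V-FCV improves on the rate of every Lpo procedure, and of no general bound on such an improvement.

### 1.3. Main contributions

Theorem 2.1 is an exact identity, valid for bounded bases when all models contain the constants. It implies that a gain of one rule over another at a positive density is always offset at another density. It is a density estimation counterpart of a theorem of Kempthorne (1984) on Gaussian regression.

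The main results are Theorems 3.1 and 3.2. Under the assumptions of Section 3.1.1, the first shows that Lpo with an explicit $p$ loses at most a factor $C\log n$ against V-FCV, up to a small remainder. The factor is $C\log n/\log\log n$ for balanced collections. The second shows that both factors are attained, by examples satisfying every assumption of Celisse's oracle inequality. It also gives an example with a small oracle risk, outside those assumptions, where V-FCV is efficient and the loss ratio of every Lpo procedure diverges.

Theorem 3.3 treats identification. Technical results are proved in Appendix A, and the classical inequalities we use are stated in Appendix B.

## 2. Cross-validation and average risk

### 2.1. Statistical framework

The variables $X_1,\dots,X_n$ are i.i.d. with law $P$ and density $s\in L^2([0,1])$, and $P_n$ is their empirical measure. The collection $\mathcal M_n$ is finite. The model $S_m$ has dimension $D_m$ and orthonormal basis $(\varphi_\lambda)_{\lambda\in\Lambda(m)}$. Summing over $\Lambda(m)$, set
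$$s_m=\sum_\lambda (P\varphi_\lambda)\varphi_\lambda,\qquad \hat s_m=\sum_\lambda (P_n\varphi_\lambda)\varphi_\lambda,\qquad \phi_m=\sum_\lambda\varphi_\lambda^2 ,$$
$$B_m=n\|s-s_m\|^2,\qquad v_m=\sum_\lambda\operatorname{Var}\varphi_\lambda(X_1),\qquad \rho_m=B_m+v_m .$$
The risk of $\hat s_m$ is $\rho_m/n$. Put $\rho=\min_m\rho_m$ and $R_n^*=\rho/n$.

The score of a test set $e$ is $\|t\|^2-2|e|^{-1}\sum_{i\in e}t(X_i)$, where $t$ is the estimator $\hat s_m$ computed without the observations in $e$. The criterion $\hat R_p(m)$ averages this score over all sets of size $p$. The criterion $\hat R_{\rm VF}(m)$ averages it over the folds of a uniformly random partition into $V$ equal folds, independent of the sample.

Their minimizers are $\hat m(p)$ and $\hat m_{\rm VF}$, with ties broken by one fixed order. Throughout, $V\ge2$ is fixed and divides $n$. The letters $c,C$ denote positive constants that do not depend on $n$ or $p$.

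### 2.2. Closed-form expressions

Let $\bar\varphi_m=(\varphi_\lambda-P\varphi_\lambda)_{\lambda\in\Lambda(m)}$ and $h_m(x,y)=\langle\bar\varphi_m(x),\bar\varphi_m(y)\rangle$. Write $i\sim j$ when $i$ and $j$ are in the same fold, and define
$$\omega_{ij}=\frac{V\mathbf 1_{i\sim j}-1}{V-1}+\frac1{n-1},\qquad H_m=\frac1n\sum_ih_m(X_i,X_i),$$
$$U_m=\frac1n\sum_{i\ne j}h_m(X_i,X_j),\qquad W_m=\frac{2V-1}{V-1}\cdot\frac1n\sum_{i\ne j}\omega_{ij}h_m(X_i,X_j).$$
For every $i$ one has $\sum_{j\neq i}\omega_{ij}=0$. Each $\omega_{ij}$ has mean zero over the partition, and the average of $\omega_{ij}^2$ over pairs tends to $1/(V-1)$.

Let $\hat v_m=\frac n{n-1}(P_n\phi_m-\|\hat s_m\|^2)=H_m-U_m/(n-1)$. The *normalized fold sums* of a function $\varphi$ are the $V$ sums of $\sqrt{V/n}\,\varphi(X_i)$ over the folds. Let $T(\varphi)$ be their unbiased sample variance.

**Proposition 2.1.** *One has $n\|s-\hat s_m\|^2=B_m+H_m+U_m$ and*
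$$n\hat R_p(m)=-n\|\hat s_m\|^2+\frac{2n-p}{n-p}\,\hat v_m,\tag{1}$$
$$n\hat R_{\rm VF}(m)=-n\|\hat s_m\|^2+\frac{2V-1}{V-1}\sum_\lambda T(\varphi_\lambda)=n\hat R_{n/V}(m)+W_m.\tag{2}$$

Such formulas are known; see also Arlot and Lerasle (2016).

*Proof.* The first identity is Pythagoras' theorem. Equation (1) rearranges Proposition 2.1 of Celisse (2012). If a fold mean of $\varphi$ is $P_n\varphi+\delta$, the corresponding training mean is $P_n\varphi-\delta/(V-1)$. Expanding the score and averaging over folds gives the first equality in (2). The second follows from
$$\sum_\lambda T(\varphi_\lambda)=\frac1n\sum_{i,j}\frac{V\mathbf 1_{i\sim j}-1}{V-1}h_m(X_i,X_j).\qquad\square$$

By (1), $\hat m(p)$ minimizes
$$(1+\tau_p)P_n\phi_m-n\|\hat s_m\|^2,\qquad \tau_p=\frac{n-1}{n-p+1}.\tag{3}$$
Call the collection *balanced* if $\phi_m$ does not depend on $m$. Then every Lpo procedure maximizes $\|\hat s_m\|$, so they all coincide.

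### 2.3. No rule dominates another

In this subsection, the basis functions are bounded, every model contains the constants, and $s>0$ almost everywhere. Let $1,e_1,\dots,e_N$ be an orthonormal basis of $\sum_mS_m$, with $N\geq1$, and put $\mathbf e=(e_1,\dots,e_N)$. Consider the densities
$$s^{\eta}=s\exp(\langle\eta,\mathbf e\rangle-\psi(\eta)),\qquad\eta\in\mathbb R^N,$$
where $\psi$ is the normalizing function. For $\alpha>0$, let $\Pi_\alpha(d\eta)\propto e^{-\alpha\psi(\eta)}d\eta$. This is the conjugate prior of Diaconis and Ylvisaker (1979).

**Theorem 2.1.** *Under these assumptions, $\Pi_\alpha$ is a proper prior. Draw $\eta$ from $\Pi_\alpha$ and the sample from $s^\eta$. Then any two selection rules $\hat m,\tilde m$, possibly randomized, satisfy*
$$\mathbb E\big[\|s^\eta-\hat s_{\hat m}\|^2-\|s^\eta-\hat s_{\tilde m}\|^2\big]=\frac{\alpha-n}{\alpha+n}\,\mathbb E\big[\|\hat s_{\hat m}\|^2-\|\hat s_{\tilde m}\|^2\big].$$
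*In particular, if $\hat m$ has strictly smaller risk than $\tilde m$ at $s$, it has strictly larger risk at some $s^\eta$.*

Thus no choice of $p$ dominates V-FCV, and none dominates leave-one-out. On a balanced collection, Lpo has the smallest average risk of all rules when $\alpha<n$, and the largest when $\alpha>n$. The idea of a prior under which all rules tie is due to Kempthorne (1984).

*Proof.* For a unit vector $u$, the function $\langle u,\mathbf e\rangle$ is nonzero and has Lebesgue integral zero. Hence $P\langle u,\mathbf e\rangle_+>0$. Compactness and boundedness give $P(\langle u,\mathbf e\rangle\ge c)\ge c$ uniformly in $u$. So $\psi(\eta)\ge c|\eta|-C$ and the prior is proper.

The posterior density is proportional to $\exp(n\langle\eta,P_n\mathbf e\rangle-(n+\alpha)\psi(\eta))$. Since $\nabla\psi(\eta)=\int\mathbf e\,s^\eta$ is bounded, the gradient of this density is integrable, and so has integral zero. The posterior mean of $\int\mathbf e\,s^\eta$ is therefore $nP_n\mathbf e/(n+\alpha)$.

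Now $\hat s_m-1$ is the orthogonal projection of $\sum_j(P_ne_j)e_j$ onto $S_m$. The posterior mean of $\|s^\eta-\hat s_m\|^2-\|s^\eta-1\|^2$ is thus
$$\Big(1-\frac{2n}{n+\alpha}\Big)\|\hat s_m-1\|^2=\frac{\alpha-n}{\alpha+n}(\|\hat s_m\|^2-1).$$
This proves the identity. For $\alpha=n$, the risk difference is a continuous function of $\eta$ with integral zero against a positive density. This gives the last claim. $\square$

## 3. V-fold versus leave-p-out for model selection

### 3.1. Estimation

#### 3.1.1. Assumptions

The constants below do not depend on $n$.

*Bounded density:*
$$\|s\|_\infty\le b_0.\tag{Bnd}$$

*Polynomial collection:*
$$\operatorname{Card}\mathcal M_n\le n^a.\tag{Pol}$$

*Regularity of pairs of models:*
$$\|t\|_\infty^2\le\Phi(D_m+D_{m'})\|t\|^2\quad\text{for all }m,m'\text{ and }t\in S_m+S_{m'}.\tag{Reg2}$$
This holds if the bases are drawn from one orthonormal family and $\phi_m\le\Phi D_m$.

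*Variance and dimension:* for some $\xi>0$ and all $m$,
$$v_m\ge\xi D_m.\tag{Var}$$

*Polynomial margins:* for some $\gamma\in(0,1)$,
$$\max_m D_m\le n^{1-\gamma},\qquad nR_n^*\ge n^\gamma.\tag{Dim}$$

We write **(C)** for the assumptions of Theorem 3.1 in Celisse (2012). They are:

- $s\in L^2$, (Pol), $\phi_m\le CD_m$ and $D_m\le n/(\log n)^2$;
- $\sqrt n\,\mathbb E\|s_m-\hat s_m\|\ge c\sqrt{D_m}$;
- some model has dimension in $[\sqrt n,C\sqrt n]$;
- $cD_m^{-\ell}\le\|s-s_m\|^2\le CD_m^{-u}$ for some $\ell>u>0$;
- $nR_n^*/(\log n)^2\to\infty$.

#### 3.1.2. Main comparison inequality

**Theorem 3.1.** *Assume* (Bnd), (Pol), (Reg2), (Var) *and* (Dim)*. Let*
$$p_n=\Big\lfloor\frac{n\lambda_n}{V-1+\lambda_n}\Big\rfloor,\qquad\lambda_n=1-\frac2{\log n}.$$
*For large $n$,*
$$\operatorname{Reg}(\hat m(p_n))\le C\log n\,\Big[\operatorname{Reg}(\hat m_{\rm VF})+n^{-\gamma/8}\sqrt{R_n^*/n}\Big].$$
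*If the collection is balanced, the factor $\log n$ can be replaced by $\log n/\log\log n$. The constant $C$ and the threshold on $n$ depend only on $V$ and the constants in the assumptions.*

The test size $p_n$ is slightly below $n/V$ and depends on neither the density nor the collection. The remainder is polynomially smaller than $\sqrt{R_n^*/n}$, the natural scale for fluctuations of the criteria near the oracle.

The proof rests on two facts about a Gaussian approximation. Integration by parts bounds the effect of the partition noise by the regret of V-FCV. A dilation inequality shows that this regret is stable when the noise is multiplied by $1+O(1/\log n)$.

*Proof.* Let $\mathcal E(\hat m)=n\mathbb E\|s-\hat s_{\hat m}\|^2-\rho$. The difference $n\operatorname{Reg}(\hat m)-\mathcal E(\hat m)$ is nonnegative and does not depend on the rule. So it suffices to prove
$$\mathcal E(\hat m(p_n))\le C\ell_n\big[\mathcal E(\hat m_{\rm VF})+n^{-\gamma/8}\sqrt\rho\,\big],\tag{4}$$
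where $\ell_n$ is the announced factor.

Put $K=2a+3$. Take $\varepsilon=1/\log n$ in general, and $\varepsilon=\log\log n/(8K\log n)$ in the balanced case. Set
$$\lambda=1-2\varepsilon,\qquad \varepsilon'=1-\lambda(1+\varepsilon)=\varepsilon+2\varepsilon^2,\qquad p=\lfloor n\lambda/(V-1+\lambda)\rfloor .$$
In both cases $\hat m(p)=\hat m(p_n)$.

**Step 1: Gaussian approximation.** By Lemma A.1, we may restrict both rules to $\mathcal M'=\{m:\rho_m\le3\rho\}$. Vectors are now indexed by $\mathcal M'$, and $\min$ denotes the smallest coordinate. Fix $m_0$ with $\rho_{m_0}=\rho$ and put
$$r_m=\rho_m-\rho,\qquad w_m=\frac{v_m}{V-1},\qquad F_m=2n(P_n-P)(s_m-s_{m_0}).$$

The vectors $F,U,W$ are uncorrelated, because $h_m$ is centered in each argument and $\sum\omega_{ij}=0$. Moreover $\operatorname{Cov}W=\kappa_n^2\operatorname{Cov}U$, where
$$\kappa_n^2\to\kappa^2:=(2V-1)^2/(V-1)^3 .$$
Let $G,Z,Z'$ be independent centered Gaussian vectors with the covariances of $F,U,U$ respectively. Define
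$$L=r+Z,\qquad C_p=r+\lambda w-G-Z,\qquad C_{\rm VF}=r+w-G-Z+\kappa_nZ'.$$

If $\hat m$ minimizes a vector $x$, then for any vector $y$ and any $u>0$,
$$\min(x+uy)-\min x\le u\,y_{\hat m}\le\min x-\min(x-uy).$$
Apply this to the actual criteria and losses, and then use Proposition A.1. With $\delta_n=n^{-\gamma/7}\sqrt\rho\ge1$, we obtain
$$\varepsilon\,\mathcal E(\hat m_{\rm VF})\ge\mathbb E\min(C_{\rm VF}+\varepsilon L)-\mathbb E\min C_{\rm VF}-C\delta_n,\tag{5}$$
$$\varepsilon'\mathcal E(\hat m(p))\le\mathbb E\min C_p-\mathbb E\min(C_p-\varepsilon'L)+C\delta_n.\tag{6}$$

In the balanced case, $v_m=P\phi_m-\|s_m\|^2$ varies by at most $b_0$ over $m$. Then (5) and (6) remain true with $w=0$, and we make this choice.

**Step 2: Stability under dilation.** Put
$$o=(1+\varepsilon)r+w,\qquad\Xi=G+(1-\varepsilon)Z-\kappa_nZ',$$
so that $C_{\rm VF}+\varepsilon L=o-\Xi$. For $t\in\{\lambda,1\}$, let $\pi^t$ be the probability vector proportional to $\exp(-n(o-\Xi/t))$. Its entropy is at most $a\log n$, so for large $n$
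$$\langle\pi^t,to-\Xi\rangle\le\min(to-\Xi)+1.\tag{7}$$

Define the nonnegative numbers
$$A_t=\mathbb E\langle\pi^t,r\rangle,\qquad J_t=\frac n2\sum_{m,m'}\operatorname{Var}(Z_m-Z_{m'})\,\mathbb E[\pi^t_m\pi^t_{m'}].$$
Since $\partial\pi^t_m/\partial\Xi_{m'}=(n/t)\pi^t_m(\mathbf 1_{m=m'}-\pi^t_{m'})$, Gaussian integration by parts gives
$$\mathbb E\langle\pi^t,Z\rangle=(1-\varepsilon)J_t/t,\qquad\mathbb E\langle\pi^t,Z'\rangle=-\kappa_nJ_t/t.\tag{8}$$

Both $\pi^t_m$ and $\pi^t_m\pi^t_{m'}$ are log-concave functions of $\Xi/t$ with values in $(0,1]$. If one of them has expectation $x$ for $t=1$, Lemma A.2 bounds its expectation for $t=\lambda$ by
$$x^{\lambda^2}\le n^{4K\varepsilon}(x+n^{-K}).$$
The coefficients of these expectations in $A_t+J_t$ sum to at most $Cn^{2a+2}\le n^K$. Hence
$$A_\lambda+J_\lambda\le n^{4K\varepsilon}(A_1+J_1+1).\tag{9}$$

**Step 3: Lower bound for V-FCV.** By (7), the difference of expectations in (5) is at least $\varepsilon\,\mathbb E\langle\pi^1,L\rangle-1$. With (8), this gives
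$$A_1+J_1\le2\,\mathcal E(\hat m_{\rm VF})+C\delta_n/\varepsilon.\tag{10}$$

**Step 4: Upper bound for Lpo.** One has $C_p-\varepsilon'L=\lambda o-G-(1+\varepsilon')Z$. For large $n$, $(1+\varepsilon')^2\le(1-\varepsilon)^2+\kappa_n^2$. So $\Xi$ has the law of $G+(1+\varepsilon')Z$ plus independent centered noise, and Jensen's inequality gives
$$\mathbb E\min(C_p-\varepsilon'L)\ge\mathbb E\min(\lambda o-\Xi).\tag{11}$$

Also $C_p=(\lambda o-\Xi)+\varepsilon'r-\varepsilon Z-\kappa_nZ'$. Bound its minimum by its average under $\pi^\lambda$. Then (7) and (8) give
$$\mathbb E\min C_p\le\mathbb E\min(\lambda o-\Xi)+1+\varepsilon'A_\lambda+CJ_\lambda.$$
By (6) and (11),
$$\mathcal E(\hat m(p))\le A_\lambda+C(J_\lambda+\delta_n)/\varepsilon.$$
With $\varepsilon=1/\log n$, inequalities (9) and (10) now yield (4).

**Step 5: The balanced case.** Here $o=(1+\varepsilon)r$ and $C_p=(o-\Xi)-\varepsilon r-\varepsilon Z-\kappa_nZ'$. Averaging under $\pi^1$ gives
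$$\mathbb E\min C_p\le\mathbb E\min(o-\Xi)+1+CJ_1.$$
Inequality (7) at $t=\lambda$ gives
$$\mathbb E\min(\lambda o-\Xi)\ge\mathbb E\min(o-\Xi)-4\varepsilon A_\lambda-1.$$
By (6) and (11),
$$\mathcal E(\hat m(p))\le4A_\lambda+C(J_1+\delta_n)/\varepsilon.$$
Since $n^{4K\varepsilon}=\sqrt{\log n}\le1/\varepsilon$, inequalities (9) and (10) yield (4) with $\ell_n=\log n/\log\log n$. $\square$

#### 3.1.3. Examples attaining the bounds

**Theorem 3.2.** *Fix $V\ge2$ and let $s=2\cdot\mathbf 1_{[0,1/2]}$.*

*(a) There are balanced collections satisfying* (C) *and the assumptions of Theorem 3.1, with $R_n^*\asymp n^{-1/2}$, such that for large $n$*
$$\operatorname{Reg}(\hat m_{\rm VF})\le Cn^{-3/4}\frac{\log\log n}{\sqrt{\log n}},\qquad\operatorname{Reg}(\hat m(p))\ge cn^{-3/4}\sqrt{\log n}.$$
*The second bound holds for every $p$, even one chosen from the data and from $s$.*

*(b) For every $\delta>0$, there are collections satisfying* (C) *and the assumptions of Theorem 3.1 such that for large $n$*
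$$\min_{1\le p<n}\operatorname{Reg}(\hat m(p))\ge c\log n\,\Big[\operatorname{Reg}(\hat m_{\rm VF})+n^{-\delta}\sqrt{R_n^*/n}\Big].$$

*(c) Let $d_n\to\infty$ be integers with $d_n=o(\log n)$. There are balanced collections satisfying* (Pol), (Reg2) *and* (Var)*, with $nR_n^*\sim d_n$, such that in probability*
$$\frac{\|s-\hat s_{\hat m_{\rm VF}}\|^2}{\min_m\|s-\hat s_m\|^2}\to1,\qquad\frac{d_n}{\log n}\cdot\frac{\min_p\|s-\hat s_{\hat m(p)}\|^2}{\min_m\|s-\hat s_m\|^2}\to16 .$$

Parts (a) and (b) show that both factors in Theorem 3.1 have the right order.

The mechanism is that V-FCV minimizes the partition noise together with the criterion. It therefore favors a large group of nearly equivalent good models more than Lpo does. We place the bad models in the gap between these two preferences. Using many slightly worse candidates to mislead empirical minimization is a classical device; see Lecué and Mendelson (2010).

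*Proof.* **Construction.** Let $\chi$ be the first Rademacher function, so that $s=1+\chi$. Under $P$ one has $\chi=1$, and the other Rademacher functions are independent symmetric signs. Choose distinct ones and name them
$$\zeta,\qquad (x_i)_{i\ge1},\qquad(y_j)_{j\ge1},\qquad(z_{l,j})_{0\le l\le d,\,1\le j\le d}.$$

For $0\le B\le2\sqrt n$, let $\vartheta=\arcsin\sqrt{B/n}$. The model $m=(B,i,k,l)$ has the orthonormal basis
$$1,\quad\chi(\cos\vartheta+x_i\sin\vartheta),\quad\zeta(\cos\vartheta-x_i\sin\vartheta),\quad y_1,\dots,y_k,\quad z_{l,1},\dots,z_{l,d}.$$
It satisfies $B_m=B$, $\phi_m=D_m=k+d+3$ and $v_m=k+d+1+B/n$.

The sum of two such models lies in the span of at most $2(D_m+D_{m'})$ Walsh functions. So (Reg2) and (Var) hold. We shall use at most $n^3$ models.

In (a) and (b), all models will have $B\sim k\sim D_m\sim\sqrt n$ and $k\geq\sqrt n$. Then (Dim) holds with $\gamma=1/3$. Moreover
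$$\sqrt n\,\mathbb E\|s_m-\hat s_m\|\ge k^{-1/2}\sum_{j\le k}\mathbb E|\sqrt nP_ny_j|\ge c\sqrt k ,$$
and the other conditions in (C) are immediate.

Call an event *negligible* if its probability is smaller than every power of $1/n$. By Lemma A.3, outside a negligible event the loss and the criteria are
$$\begin{aligned}
n\times\text{loss}:&\quad B+k+Y_k+Q_l,\\
\text{Lpo}:&\quad B-2\sqrt B\,N_i+\tau_pk-Y_k-Q_l,\\
\text{V-FCV}:&\quad B-2\sqrt B\,N_i+\tfrac V{V-1}k-Y'_k-Q'_l .
\end{aligned}\tag{12}$$
These expressions hold up to terms common to all models, positive factors in the criteria, and errors $O((n^{-1/4}+D_m/\sqrt n)\log^3n)$ uniform in $m$ and $p$.

The $N_i$ are independent standard normal variables. The pair $(Y_k,Y_k')$ is a centered random walk whose steps have variances $2$ and $2(1+\kappa^2)$ and a finite exponential moment. The pairs $(Q_l,Q_l')$ are independent copies of $(Y_d,Y_d')$.

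Put
$$b=2\sqrt{d\log d},\qquad\theta=\tfrac1{10}\min\big(1,\sqrt{1+\kappa^2}-1\big).$$
Let $\Omega$ be the event that
$$|Q_0|\vee|Q_0'|\le\theta b,\qquad\max_l|Q_l|\le(1+\theta)b,\qquad(1+9\theta)b\le\max_{l\ge1}Q_l'\le2\sqrt{1+\kappa^2}\,b .$$
By (B5), for fixed $x>0$ the events $\{\pm Q_l>xb\}$ and $\{\pm Q'_l>x\sqrt{1+\kappa^2}\,b\}$ have probability $d^{-x^2+o(1)}$. Union bounds and independence give $\mathbb P(\Omega^c)\le d^{-c_0}$ for large $d$, where $c_0>0$ depends only on $V$.

If $d\ge n^{1/3}$, Chernoff's bound also gives $\max_l|Q_l|\le b\log n$ outside a negligible event. In all three examples, the errors in (12) are $o(b)$.

**Parts (a) and (c).** Let $\Psi$ be the standard normal tail function. Define $t_0,t_1$ by $\Psi(t_0)=1/n$ and $\Psi(t_1)=1/n^2$. Take

- the *good* models $(B_0,i,k_0,l)$, for $i\le n$ and $1\le l\le d$;
- the *bad* models $(B_1,i,k_0,0)$, for $n<i\le n+n^2$.

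Here $B_1$ is the larger solution of
$$B_1-2t_1\sqrt{B_1}=B_0-2t_0\sqrt{B_0}-(1+5\theta)b .$$
This collection is balanced.

Let $M_0$ and $M_1$ be the maxima of $N_i$ over the good and bad indices. Let $\Omega'$ be the event that $2\sqrt{B_j}\,|M_j-t_j|\le\theta b$ for $j=0,1$. By (B6),
$$\mathbb P(|M_j-t_j|>x/t_j)\le e^{-x}+\exp(-e^{x/2})\le2e^{-x/2},\qquad0\le x\le t_j^2 .\tag{13}$$

Subtract $B_0-2t_0\sqrt{B_0}$ and the common terms from the criteria in (12). On $\Omega\cap\Omega'$, their minima over the two groups satisfy:

| | good models | bad models |
|---|---|---|
| Lpo | $\ge-(1+2\theta)b$ | $\le-(1+3\theta)b$ |
| V-FCV | $\le-(1+8\theta)b$ | $\ge-(1+7\theta)b$ |

So every Lpo procedure selects a bad model, while V-FCV selects a good one.

For (a), take $B_0=\sqrt n$ and $k_0=\lceil\sqrt n\,\rceil$, and choose $d$ so that
$$b\sim\frac{12}\theta\,n^{1/4}\frac{\log\log n}{\sqrt{\log n}}.$$
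Then $n^{1/3}\le d=o(\sqrt n)$ and
$$B_1-B_0\sim2n^{1/4}(t_1-t_0)\asymp n^{1/4}\sqrt{\log n}.$$
Taking $x=4\log\log n$ in (13) shows that $\Omega\cap\Omega'$ fails with probability $O(\log^{-2}n)$.

On this event, $n$ times the excess loss is at least $B_1-B_0-2b$ for Lpo and at most $3b$ for V-FCV. Off this event it is at most $Cb\log n$, except on a negligible event, where it is at most $Cn^2$. Taking expectations proves (a).

For (c), take $B_0=k_0=0$ and $d=d_n$. Then $b\to\infty$, $b=o(d)$ and $B_1\sim4t_1^2\sim16\log n$. Taking $x=\theta b/5$ in (13) shows that $\mathbb P(\Omega\cap\Omega')\to1$. Uniformly in the model, $n$ times the loss is $d+O_{\mathbb P}(b)$ for good models and $B_1+d+O_{\mathbb P}(b)$ for bad ones. This proves (c).

**Part (b).** Fix $0<\nu<\min(\delta,c_0/3)$ and put
$$t=\sqrt{2\nu\log n},\quad\sigma=2\sqrt2\,n^{1/4},\quad k_0=\lceil\sqrt n\,\rceil,\quad k_1=\lceil(V-1)\sigma t\rceil,\quad\Delta=\frac{k_1}{V-1}.$$
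Choose $d$ so that $b\sim\sigma/t$. Then $\Delta\sim t^2b$, $n^{1/3}\le d=o(\sqrt n)$, and $\mathbb P(\Omega^c)$ is polynomially smaller than $\Psi(t)=n^{-\nu+o(1)}$.

With $B'=\sqrt n-k_1+3b$, take

- the *base* model $(\sqrt n,1,k_0,0)$;
- the *good* models $(B',2,k_0+k_1,l)$, for $1\le l\le d$;
- for each $y\in[0,1]$ with $k_1y^2$ an integer, the *bad* model
$$\Big(B'+\tfrac V{V-1}k_1y^2-(1+4\theta+2\theta y)b,\ 2,\ k_0+k_1(1-y^2),\ 0\Big).$$

All these models have $\sqrt B=n^{1/4}+O(\sqrt{\log n})$. Outside a negligible event, $Y_k$ and $Y_k'$ vary by at most $n^{1/7}$ on $[k_0,k_0+k_1]$.

Let $N=(N_2-N_1)/\sqrt2$ and $\mu=(V-1)(\tau_p-1)\ge-(V-1)/n$. Relative to the base model, and up to $O(n^{1/7})$, (12) becomes:

| | Lpo criterion | $n\times$ loss |
|---|---|---|
| good $l$ | $3b+\mu\Delta-\sigma N-(Q_l-Q_0)$ | $3b+Q_l-Q_0$ |
| bad $y$ | $3b+\mu\Delta-\sigma N+(1-\mu)\Delta y^2-(1+4\theta+2\theta y)b$ | $\Delta y^2+(2-4\theta-2\theta y)b$ |

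The V-FCV criterion is obtained by setting $\mu=1$ and replacing $Q$ by $Q'$. On $\Omega$, the base model is the oracle.

*Regret of V-FCV.* On $\Omega$, the best good model beats every bad one. V-FCV leaves the base model only if $N\ge t-C/t$, and then loses at most $5b/n$. By (B6),
$$n\operatorname{Reg}(\hat m_{\rm VF})\le Cb\,\Psi(t)+Cb\log n\;\mathbb P(\Omega^c)+o(1)\le Cb\,\Psi(t),$$
where the $o(1)$ term is smaller than every power of $1/n$.

*Regret of Lpo.* On $\Omega$, the bad model $y=0$ beats every good one. So Lpo selects either the base model or a bad one. There are two cases.

If $\mu\ge1$, the criterion of the bad model $y$ exceeds that of $y=1$ by at least $2\theta b(1-y)$, up to the error term. Thus a selected bad model has $y\ge1/2$. The model $y=1$ beats the base when $N>t+C/t$. Hence $n\operatorname{Reg}(\hat m(p))\ge c\Delta\Psi(t)$.

If $\mu<1$, let $j=(1-\mu)\Delta/b$ and $y_*=\theta/(j+\theta)\ge c/\log n$. The grid of values of $y$ has mesh at most $k_1^{-1/2}$. So a selected bad model minimizes $f(y)=jy^2-2\theta y$ over $[0,1]$ up to $O(n^{-1/10})$. Since $f(y_*)\le-\theta y_*$ and $f(y)\ge-2\theta y$, it has $y\ge y_*/3$.

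The model $y=0$ beats the base when $N>\mu_+t+C/t$. By (B6), this has probability at least $c\,e^{j/3}\Psi(t)$. Therefore
$$n\operatorname{Reg}(\hat m(p))\ge c\,\Delta\,\frac{e^{j/3}}{(j+\theta)^2}\,\Psi(t)\ge c'\Delta\Psi(t).$$

Finally, $\Delta\asymp b\log n$, and $b\Psi(t)=n^{1/4-\nu+o(1)}\ge n^{-\delta}\sqrt\rho$ for large $n$. This proves (b). $\square$

### 3.2. Identification

The gains above come from having many acceptable models. They disappear when a single model must be found.

**Theorem 3.3.** *There is $c_V>0$, depending only on $V$, with the following property. For every $n$ divisible by $V$, every density, every finite collection and every target $\bar m$ depending on $s$ and the sample,*
$$\mathbb P(\hat m_{\rm VF}\ne\bar m)\ge c_V\,\mathbb P(\hat m(n/V)\ne\bar m).$$

In particular, if V-FCV consistently finds the smallest true model, or the oracle, then so does Lpo with $p=n/V$.

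*Proof.* Condition on a sample for which $m=\hat m(n/V)\ne\bar m$. By Lemma A.4, $W_m-W_{\bar m}\le0$ with probability at least $c_V$. On this event, (2) shows that V-FCV also ranks $m$ before $\bar m$. $\square$

## 4. Discussion

Averaging over all splits improves the estimate of each risk, but it can worsen the rate of the regret. Under the assumptions of Section 3.1.1, and up to the remainder in Theorem 3.1, the largest possible deterioration is of order $\log n$. It is of order $\log n/\log\log n$ for balanced collections. Parts (a) and (c) of Theorem 3.2 also show that calibrating $p$ from the data, as proposed at the end of Celisse (2012), cannot always remove it.

Our collections are tuned to $n$ and $s$, so they do not recommend V-FCV for routine use. Theorem 3.1 does not cover unbounded densities or a growing number of folds.

## Appendix A: Proofs of the technical results

### A.1. Gaussian approximation

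This subsection uses the assumptions of Theorem 3.1 and the notation of its proof. By exchangeability, we fix the partition. Let $q$ be a large constant, and let $\|\cdot\|_q$ denote the $L^q(\mathbb P)$ norm. Constants may depend on $q$.

By (Reg2), $|\bar\varphi_m|^2\le CD_m$. By (Bnd), all covariance and cross-covariance matrices of the vectors $\bar\varphi_m(X_1)$ have operator norm at most $b_0$. Hence
$$\|h_m\|_\infty+\sup_xPh_m(x,\cdot)^2\le CD_m\le C\rho_m .$$
Write $F_m=\sum_if_m(X_i)$, where $f_m$ is $2(s_m-s_{m_0})$ centered. Then
$$Pf_m^2\le C\rho_m/n,\qquad\|f_m\|_\infty^2\le Cn^{-\gamma}\rho_m .$$

Suppose that a symmetric kernel $g$ is centered in each argument, with $\|g\|_\infty+\sup_xPg(x,\cdot)^2\le CD$ and $D\le n$. For bounded weights $a_{ij}$, apply (B1) conditionally on $X_i$, and then (B2). This gives
$$\Big\|\sum_{j<i}a_{ij}g(X_i,X_j)\Big\|_q\le C\sqrt{nD},\qquad\Big\|\sum_i\sum_{j<i}a_{ij}g(X_i,X_j)\Big\|_q\le Cn\sqrt D.\tag{14}$$
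Together with (B1), this yields
$$\|F_m\|_q+\|U_m\|_q+\|W_m\|_q\le C\sqrt{\rho_m},\qquad\|H_m-v_m\|_q\le Cn^{-\gamma/2}\sqrt{\rho_m}.\tag{15}$$

Define $\tilde L_m=n\|s-\hat s_m\|^2-\rho$ and, with $\tau=n/(n-p)$,
$$\tilde C_p(m)=B_m+\tau H_m-F_m-\Big(1+\frac{1+\tau}{n-1}\Big)U_m-\rho,\qquad\tilde C_{\rm VF}=\tilde C_{n/V}+W .$$
By Proposition 2.1, these equal $n\hat R_p$ and $n\hat R_{\rm VF}$ up to a term common to all models.

**Lemma A.1.** *For V-FCV, and for Lpo with $p\le n/2$, restricting the minimization to $\mathcal M'$ changes $\mathcal E$ by $o(1)$.*

*Proof.* Use (15), Markov's inequality with $q$ large, (Pol) and $\rho_m\ge n^\gamma$. With probability at least $1-n^{-3}$, every $\tilde C(m)+\rho$ lies in $[0.9\rho_m,2.1\rho_m]$. The minimizer then lies in $\mathcal M'$. On the complement, use $|\tilde L_m|\le Cn^2$. $\square$

**Proposition A.1.** *On $\mathcal M'$, for $|u|\le1$ and $\bullet\in\{p,{\rm VF}\}$,*
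$$\big|\mathbb E\min(\tilde C_\bullet+u\tilde L)-\mathbb E\min(C_\bullet+uL)\big|\le Cn^{-\gamma/7}\sqrt\rho .$$

*Proof.* We use Lindeberg's method with a smooth minimum, as in Chatterjee (2005). We also use the stability of its weights, as in Chernozhukov, Chetverikov and Kato (2013).

Replace $H$ by $v$, drop the term in $U/(n-1)$, and undo the rounding of $p$. By (15), this costs at most $Cn^{a/q-\gamma/2}\sqrt\rho$.

It remains to treat $\mathbb E\min(x+\sum_i\Delta_i)$, where $x$ is deterministic and
$$\Delta_i(m)=-f_m(X_i)+\frac1n\sum_{j<i}a_{ij}h_m(X_i,X_j)$$
with bounded deterministic weights. These are martingale differences. Let $\mathbb E_i$ denote expectation given $X_1,\dots,X_{i-1}$, and let $D=\max_{\mathcal M'}D_m\le C\rho$.

*Conditional covariances.* The centered part of $\mathbb E_i[\Delta_i(m)\Delta_i(m')]$ consists of three kinds of terms.

- Terms $n^{-1}\sum_ja_{ij}k(X_j)$, where $k(y)=P[f_mh_{m'}(\cdot,y)]$, or the same with $m,m'$ exchanged. Here $Pk=0$, $Pk^2\le C\rho/n$ and $\|k\|_\infty^2\le C\rho D/n$.
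- The centered version of $n^{-2}\sum_ja_{ij}^2g(X_j,X_j)$, where $g(y,z)=P[h_m(\cdot,y)h_{m'}(\cdot,z)]$ is bounded by $CD$.
- The sum $n^{-2}\sum_{j\ne j'}a_{ij}a_{ij'}g(X_j,X_{j'})$. By the operator norm bound, the symmetrization of $g$ satisfies the conditions for (14).

By (B1) and (14), each has $L^q$ norm at most $C\sqrt\rho/n$. Therefore
$$\mathbb E\max_{m,m'}\big|(\mathbb E_i-\mathbb E)[\Delta_i(m)\Delta_i(m')]\big|\le Cn^{2a/q-1}\sqrt\rho .\tag{16}$$

*Third moments.* One has $P|f_m|^3\le Cn^{-1-\gamma/2}\rho^{3/2}$. By (14), the second part of $\Delta_i(m)$ has $L^{3q}$ norm at most $C\sqrt{\rho/n}$. Thus
$$\mathbb E\max_m\mathbb E_i|\Delta_i(m)|^3\le Cn^{a/q-1-\gamma/2}\rho^{3/2}.\tag{17}$$

Let $\Gamma_i$ be independent centered Gaussian vectors with the covariances of the $\Delta_i$, independent of the sample. Their coordinates have variance at most $C\rho/n$, so they also satisfy (17).

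*Replacement.* Take $\beta=n^{\gamma/6}/\sqrt\rho$ and $\Theta(x)=-\beta^{-1}\log\sum_me^{-\beta x_m}$. Then $|\Theta-\min|\le a\log n/\beta$, and the second partial derivatives of $\Theta$ sum to at most $2\beta$ in absolute value.

The third derivative of $\Theta$ in a direction $z$ is $\beta^2$ times the third central moment of $z$ under the weights $\nabla\Theta$. These weights change by a factor of at most $e^2$ along a step $z$ with $\beta|z|_\infty\le1$. The second-order Taylor remainder is therefore at most
$$C\beta^2\sum_m\partial_m\Theta(x)|z_m|^3+C\beta^{-1}(\beta|z|_\infty)^q.$$
For $z=\Delta_i$ or $\Gamma_i$, one has $\beta\|z_m\|_q\le Cn^{-\gamma/3}$. So for large $q$ the last term contributes $o(1)$ in expectation, even after summing over $i$.

Exchange $\Delta_i$ and $\Gamma_i$ one at a time, expanding at $x+\sum_{j<i}\Delta_j+\sum_{j>i}\Gamma_j$. The first-order terms have mean zero. By (16) and (17), the total error is at most
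$$C\Big(\frac{\log n}\beta+\beta n^{2a/q}\sqrt\rho+\beta^2n^{a/q-\gamma/2}\rho^{3/2}+1\Big)\le Cn^{-\gamma/7}\sqrt\rho$$
for $q$ large. Finally, $x+\sum_i\Gamma_i$ has the law of $C_\bullet+uL$. $\square$

### A.2. A dilation inequality

The next lemma is a direct consequence of the inequality of Brascamp and Lieb (1976), and we do not claim it as new.

**Lemma A.2.** *Let $\Xi$ be a centered Gaussian vector and $f$ a log-concave function with values in $(0,1]$. For $0<\lambda\le1$,*
$$\mathbb Ef(\Xi/\lambda)\le(\mathbb Ef(\Xi))^{\lambda^2}.$$

*Proof.* After composing $f$ with a linear map, we may assume that $\Xi$ is standard in $\mathbb R^k$. Let $g(\lambda)=\log\mathbb Ef(\Xi/\lambda)$. Let $\mu$ be the probability measure proportional to $f(z/\lambda)e^{-|z|^2/2}dz$, and let $\bar z$ be its mean.

A change of variables and (B3) give
$$\lambda g'(\lambda)=k-\int|z|^2d\mu\ge-|\bar z|^2.$$
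By Jensen's inequality and $f\le1$,
$$e^{|\bar z|^2}\le\int e^{\langle\bar z,z\rangle}d\mu\le e^{|\bar z|^2/2-g(\lambda)}.$$
Hence $\lambda g'\ge2g$, which means that $g(\lambda)/\lambda^2$ is nondecreasing. $\square$

### A.3. Reduction of the examples

**Lemma A.3.** *For at most $n^3$ models $(B,i,k,l)$ with $B,D_m\le2\sqrt n$, the representation (12) holds on a suitable probability space.*

*Proof.* The normalized fold sums of the Rademacher functions in use, other than $\chi$, are independent. By (B4), outside a negligible event they lie within $C\log^2n/\sqrt n$ of independent standard normal variables bounded by $\log n$. By Hoeffding's inequality, we may also assume that the normalized fold sums of the $\zeta x_i$ are bounded by $\log n$.

The loss and the criteria (2) and (3) are sums over basis functions, and $P_n\phi_m=D_m$ exactly. We treat the basis functions in turn.

For $\varphi=\chi(\cos\vartheta+x_i\sin\vartheta)$,
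$$n(P_n\varphi)^2=n-B+2\sqrt B\,\sqrt nP_nx_i+O(n^{-1/4}\log^2n).$$
Both $T(\varphi)$ and $n(P_n\varphi-P\varphi)^2$ are $O(n^{-1/2}\log^2n)$.

The function $\zeta(\cos\vartheta-x_i\sin\vartheta)$ contributes the same as $\zeta$, up to $O(n^{-1/4}\log^2n)$.

Replacing fold sums by Gaussian variables turns $\sqrt nP_nx_i$ into $N_i$, at a cost $O(n^{-1/4}\log^2n)$. For each function $y_j$ or $z_{l,j}$, it turns $(n(P_n\varphi)^2,T(\varphi))$ into $(A,A'/(V-1))$, at a cost $O(n^{-1/2}\log^3n)$. Here $A$ and $A'$ are independent chi-square variables with $1$ and $V-1$ degrees of freedom. This gives (12), with steps
$$\Big(A-1,\ \ A-1-\frac{2V-1}{V-1}\Big(\frac{A'}{V-1}-1\Big)\Big).\qquad\square$$

### A.4. The sign of the partition noise

**Lemma A.4.** *For any symmetric array $(a_{ij})$, the variable $S=\sum_{i<j}a_{ij}\omega_{ij}$ satisfies $\mathbb P(S\le0)\ge c_V>0$.*

*Proof.* Since $\mathbb ES=0$, this probability is at least $V^{-n}$. We may thus take $n$ large. Subtracting an array $x_i+x_j$ does not change $S$, so we may assume that $\sum_{j\ne i}a_{ij}=0$ for every $i$. Put $A=\sum_{i<j}a_{ij}^2$, and assume $A>0$, since otherwise $S=0$.

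Let $c_2,c_1,c_0$ be the covariances of two weights sharing two, one and no indices. The zero row sums of $\omega$ give $c_2+(n-2)c_1=0$ and $2c_1+(n-3)c_0=0$. Therefore
$$\mathbb ES^2=(c_2-2c_1+c_0)A\ge c_2A\ge cA.$$

For the fourth moment, draw i.i.d. uniform labels $\ell_i\in\{1,\dots,V\}$. Obtain the partition by moving uniformly chosen surplus indices to the folds that lack indices, uniformly at random. By symmetry, $\mathbb P(\ell_i=\ell_j\mid\text{partition})$ takes one value if $i\sim j$ and another otherwise. These values tend to $1$ and $0$, since only $O_{\mathbb P}(\sqrt n)$ indices move.

As $\sum a_{ij}=0$, the variable $S$ is therefore a bounded multiple of the conditional expectation of
$$\sum_{i<j}a_{ij}(\mathbf 1_{\ell_i=\ell_j}-1/V).$$
Two applications of (B2) and Jensen's inequality give $\mathbb ES^4\le CA^2$. Finally, Hölder's inequality gives
$$\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\le\mathbb E|S|=2\,\mathbb ES_-\le2\big(\mathbb ES^2\;\mathbb P(S<0)\big)^{1/2}.\qquad\square$$

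## Appendix B: Classical inequalities

**(B1)** *Bernstein.* A sum of independent centered variables, each bounded by $K$ and with total variance $\sigma^2$, has $L^q$ norm at most $C_q(\sigma+K)$.

**(B2)** *Burkholder (1973).* For martingale differences $d_i$ and $q\ge2$, $\|\sum d_i\|_q\le C_q(\sum\|d_i\|_q^2)^{1/2}$.

**(B3)** *Brascamp and Lieb (1976).* A probability measure with a log-concave density relative to the standard Gaussian measure has covariance at most the identity.

**(B4)** *Tusnády; see Bretagnolle and Massart (1989).* A sum $S$ of $k$ independent symmetric signs can be coupled with a standard normal $N$ so that $|S-\sqrt kN|\le C(1+N^2)$.

**(B5)** *Cramér; see Dembo and Zeitouni (1998, Theorem 3.7.1).* Let $S_d$ be a sum of $d$ i.i.d. centered variables with a fixed law, unit variance and a Laplace transform finite near zero. If $x\to\infty$ and $x=o(\sqrt d)$, then $\log\mathbb P(S_d>x\sqrt d)\sim-x^2/2$.

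**(B6)** *Gaussian tails.* The function $\Psi(x)e^{x^2/2}$ is nonincreasing. For fixed $u$, $\Psi(t+u/t)/\Psi(t)\to e^{-u}$ as $t\to\infty$.
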